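# A SHORT PROOF OF THE WEIGHTED APPROXIMATIONS TO BOOTSTRAPPED UNIFORM PROCESSES

Claude

*Autonomous unpublished manuscript*

Csörgő and Mason (1989) showed that Brownian bridges which approximate the uniform empirical and quantile processes of the resampling variables also approximate the bootstrapped processes, both with weights in probability and uniformly almost surely. We give a short and complete proof of their theorem. It rests on one oscillation inequality, applied to the composition of two uniform empirical functions, and uses no property of Gaussian processes. Of their coupling we assume only the approximation of one ordinary quantile process. The resampling size $m\to\infty$ is arbitrary for the empirical process. For the quantile process, their condition that $m$ be of the order of the sample size $n$ is relaxed to $m=O(n)$.

*AMS subject classifications.* Primary 62G30, 60F17; secondary 62G09, 60F15.

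*Key words and phrases.* Bootstrap, weighted approximation, empirical and quantile processes, oscillation.

**1. Introduction and discussion.** Bickel and Freedman (1981) justified the bootstrap of Efron (1979) for distribution and quantile functions by proving weak convergence theorems. Many other statistical functions are sensitive to the tails of the distribution, and for these one needs approximations with weights. Such approximations are the content of Theorem 2.1 of Csörgő and Mason (1989), the main theorem of their paper and the basis of their confidence bands.

Let $U_1,U_2,\dots$ and $\xi_1,\xi_2,\dots$ be two sequences, each consisting of independent uniform $(0,1)$ random variables (rv's). The first represents the data and the second drives the resampling. With $U_{1,n}\le\dots\le U_{n,n}$ the order statistics of the first $n$ data points, the empirical distribution and quantile functions are

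$$
G_n(s)=n^{-1}\#\{i\le n: U_i\le s\},\qquad U_n(s)=U_{1\vee\lceil ns\rceil,\,n},\qquad 0\le s\le1. \tag{1.1}
$$

Define $E_m(s)$ and $\xi_m(s)$ in the same way from $\xi_1,\dots,\xi_m$, and put $k_m(s)=m^{1/2}(s-\xi_m(s))$. From here on $U_n$ and $\xi_m$ denote these functions. The bootstrapped uniform empirical and quantile processes are

$$
\begin{aligned}
\alpha_{m,n}(s)&=m^{1/2}\{E_m(G_n(s))-G_n(s)\},\\
\beta_{m,n}(s)&=m^{1/2}\{U_n(s)-U_n(\xi_m(s))\}.
\end{aligned} \tag{1.2}
$$

This representation of the bootstrap goes back to Bickel and Freedman (1981) and Shorack (1982).

Csörgő and Mason work with two independent copies of the probability space of Csörgő, Csörgő, Horváth and Mason (1986). Their theorem says that the Brownian bridges $\tilde B_m$ attached to the $\xi$'s approximate both processes in (1.2). Their proof first replaces the ordinary processes by bridges and then estimates the effect of a random change of time on a bridge. For $\alpha_{m,n}$ this estimate is taken from inside the proof of Theorem 2.2 of the 1986 paper. For $\beta_{m,n}$ it requires a long modification of that proof, which they omit. For the almost sure statements they refer to standard methods and to Lo (1987).

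Other approximations of resampling processes have since been obtained by constructing new bridges. Shorack (1991) and Einmahl and Mason (1992) treat finite sampling and exchangeable processes with weights. Csörgő, Horváth and Kokoszka (2000) reach the Komlós–Major–Tusnády rate for the bootstrapped empirical process without weights.

Here we keep the given bridges and take the two steps of the 1989 proof in the opposite order. We first compare $\alpha_{m,n}$ and $\beta_{m,n}$ directly with $k_m$. Both differences are expressed through a single quantity,

$$
\Delta_{H,T}(s)=H(T(s))-H(s)-(T(s)-s), \tag{1.3}
$$

where each of $H$ and $T$ is a uniform empirical distribution or quantile function. Since $T(s)$ stays near $s$, this quantity is bounded by the oscillation of $H(t)-t$ on a short deterministic interval. A union bound over such intervals then gives the result, and the bridge appears only in a final triangle inequality.

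The two processes are thus treated by the same argument, and the two modes of convergence by the same inequality. We need no Gaussian approximation for the data, none for $E_m$, and no estimate of Brownian increments. The outside tools are Doob's inequality, the Borel–Cantelli lemma, the exchangeability of uniform spacings and the law of the iterated logarithm for $G_n$. The approximation of $k_m$ by $\tilde B_m$, stated in (3.1) and (3.1′), is part of the setting of the theorem, as it is in the original.

The ingredients are classical. Locating a random argument and then bounding an oscillation is the method of Bahadur (1966) and Kiefer (1970), and the almost sure rate below is Kiefer's. For $(H,T)=(E_m,\xi_m)$, our weighted bound is the known comparison of the empirical and quantile processes; see Csörgő, Csörgő, Horváth and Mason (1986) and Mason (1991). Inequalities like Proposition 1 can be found in Stute (1982) and Shorack and Wellner (1986). The reduction of quantile increments to an ordinary quantile process through the spacings is standard, and was used recently by Necir (2026). Our contribution is to reduce the whole bootstrap theorem to (1.3) and to estimate that quantity for all pairs $(H,T)$ at once.

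Section 2 contains the estimates, and the theorem is stated and proved in Section 3. Limits are taken as $n\to\infty$ unless another index is indicated. We write $\|\cdot\|$ for the supremum norm on $[0,1]$ and $\rho(s)=s\wedge(1-s)$, and we discard the null set on which a sample has ties.

**2. Compositions of uniform empirical functions.** By a *uniform empirical function of size $a$* we mean either of the two functions in (1.1), formed from $a$ independent uniform $(0,1)$ rv's. For such a function $H$ and a closed interval $J\subseteq[0,1]$, set

$$
\omega(H,J)=\sup_{s,t\in J}|H(t)-H(s)-(t-s)|.
$$

Plainly,

$$
|\Delta_{H,T}(s)|\le\omega(H,J)\quad\text{whenever } s\in J \text{ and } T(s)\in J. \tag{2.1}
$$

We record two standard facts. Let $G$ be a uniform empirical distribution function. Given the sample points in $[0,u]$, the remaining points are independent and uniform on $(u,1)$. Hence $(1-G(u))/(1-u)$, $0\le u<1$, is a nonnegative martingale with mean one. Doob's inequality, applied to the sample and to its reflection about $\frac12$, gives the linear bound of Daniels (1945):

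$$
P\Big\{\sup_{0<s<1}\Big(\frac{G(s)}{s}\vee\frac{1-G(s)}{1-s}\Big)>z\Big\}\le\frac2z,\qquad z>0. \tag{2.2}
$$

Next, put $\delta_n=(n^{-1}\log\log n)^{1/2}$. The law of the iterated logarithm of Chung (1949) states that $\limsup\delta_n^{-1}\sup_s|G_n(s)-s|=2^{-1/2}$ a.s. Since $\sup_s|U_n(s)-s|=\sup_s|G_n(s)-s|$, almost surely

$$
\sup_s|G_n(s)-s|\le\delta_n\quad\text{and}\quad\sup_s|\xi_m(s)-s|\le\delta_m\quad\text{for all large } n \text{ and } m. \tag{2.3}
$$

PROPOSITION 1. *Let $H$ be a uniform empirical function of size $a$ and let $J\subseteq[0,1]$ be a closed interval of length at most $h$. Then, with $A=313$, for all $x\ge1$,*

$$
P\big\{a^{1/2}\omega(H,J)>A\,(x(h+x/a))^{1/2}\big\}\le4e^{-x}. \tag{2.4}
$$

PROOF. Put $R=ah+x$ and $y=(xR)^{1/2}$, so that $1\le y\le R$. We must show that $a\,\omega(H,J)\le Ay$ outside an event of probability at most $4e^{-x}$. Let $G$ be the empirical distribution function of the sample, let $V_1<\dots<V_a$ be its order statistics, and set $V_0=0$.

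Suppose first that $H=G$. Fix $g\le h\wedge\frac12$ and consider the martingale $M(u)=a(G(u)-u)/(1-u)$. The rv $M(g)$ is a sum of $a$ independent centered terms, each bounded by $1$ in absolute value and of variance $g/(1-g)\le2h$. Take $\theta=(x/R)^{1/2}\le1$. Since $e^t\le1+t+t^2$ for $|t|\le1$,

$$
Ee^{\pm\theta M(g)}\le e^{2ah\theta^2}\le e^{2x}.
$$

As $\theta y=x$, Doob's inequality yields $P\{\sup_{u\le g}|M(u)|>3y\}\le2e^{-x}$. Therefore $P\{a\,\omega(G,[0,g])>6y\}\le2e^{-x}$. The increments of $G$ are stationary, so the same holds for every interval of length $g$. Cutting $J$ into two halves, we obtain

$$
P\{a\,\omega(G,J)>12y\}\le4e^{-x}. \tag{2.5}
$$

Now let $H$ be the quantile function. Apply (2.5) to the interval $[0,g]$, where now $g=1\wedge(168R/a)$, with $168R/a$ in place of $h$. Outside an event of probability at most $4e^{-x}$,

$$
|aG(u)-au|\le12\,(x(168R+x))^{1/2}\le156y,\qquad0\le u\le g.
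$$

Then either $g=1$ or $aG(g)\ge168R-156y\ge R$. In both cases $V_i\le g$ for all $i\le a\wedge R$, and taking $u=V_i$ gives

$$
|aV_i-i|\le156y,\qquad0\le i\le a\wedge R. \tag{2.6}
$$

Write $J=[c,d]$ and $j(u)=1\vee\lceil au\rceil$, so that $H(u)=V_{j(u)}$ and $0\le j(u)-au\le1$. Then $p=j(d)-j(c)$ satisfies $p\le a\wedge R$, and

$$
a\,\omega(H,J)\le1+2\max_{0\le i\le p}\big|a(V_{j(c)+i}-V_{j(c)})-i\big|.
$$

The spacings are exchangeable, so this maximum has the distribution of $\max_{0\le i\le p}|aV_i-i|$. By (2.6), the right side exceeds $1+312y\le Ay$ with probability at most $4e^{-x}$. □

The next result uses Proposition 1 twice: once to locate $T(s)$, and once to bound the oscillation of $H$ there.

PROPOSITION 2. *Let $H$ and $T$ be uniform empirical functions of sizes $a$ and $b$, with any joint distribution, and put $N=a\wedge b$. For $0\le\nu<\frac14$ and $z\ge1$,*

$$
P\Big\{\sup_{0\le s\le1}\frac{a^{1/2}|\Delta_{H,T}(s)|}{(\rho(s)+1/N)^{1/2-\nu}}>3A^{3/2}zN^{-\nu}\Big\}\le18\sum_{r=1}^\infty\exp(-zr^{1/4-\nu}). \tag{2.7}
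$$

*The right side does not depend on $a$ or $b$, and it tends to zero as $z\to\infty$.*

PROOF. Fix one of the cells $I_i=[(i-1)/N,\,i/N]$, $1\le i\le N$, and put

$$
r=i\wedge(N+1-i),\qquad x=zr^{1/4-\nu}.
$$

The cell lies in a subinterval of $[0,1]$ of length $r/N$ that contains an endpoint $e\in\{0,1\}$. If $T$ is a distribution function, then $T(e)=e$. If it is a quantile function, then $|T(e)-e|$ is distributed as the minimum of $b$ uniform rv's. In both cases $P\{|T(e)-e|>x/b\}\le e^{-x}$. Hence, by Proposition 1, outside an event of probability at most $5e^{-x}$,

$$
|T(s)-s|\le\frac{x+A(x(r+x))^{1/2}}{N}\le\frac{3Axr^{1/2}}{N},\qquad s\in I_i,
$$

where we used $b\ge N$ and $r+x\le2rx$.

When this holds, $s$ and $T(s)$ both belong to the set $J$ of points of $[0,1]$ within distance $3Axr^{1/2}/N$ of $I_i$. This is a deterministic interval of length at most $7Axr^{1/2}/N$. By (2.1) and Proposition 1, outside a further event of probability at most $4e^{-x}$, for all $s\in I_i$,

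$$
a^{1/2}|\Delta_{H,T}(s)|\le A\big(8Ax^2r^{1/2}/N\big)^{1/2}\le3A^{3/2}zN^{-\nu}(r/N)^{1/2-\nu}.
$$

Finally, $r/N\le\rho(s)+1/N$ on $I_i$, and each value of $r$ arises from at most two cells. Summing the probabilities $9e^{-x}$ over the cells proves (2.7). □

**3. Approximation of the bootstrapped processes.** Put $l(n)=n^{-1/4}(\log n)^{1/2}(\log\log n)^{1/4}$. We work on any probability space that carries the two sequences of Section 1 and processes $\tilde B_1,\tilde B_2,\dots$ such that, as $m\to\infty$, for all $\lambda>0$ and $0\le\nu<\frac14$,

$$
\sup_{\lambda/m\le s\le1-\lambda/m}\frac{|k_m(s)-\tilde B_m(s)|}{(s(1-s))^{1/2-\nu}}=O_P(m^{-\nu}) \tag{3.1}
$$

and

$$
\|k_m-\tilde B_m\|=O(l(m))\quad\text{a.s.} \tag{3.1$'$}
$$

These relations are among the defining properties of the space of Csörgő and Mason (1989), on which the $\tilde B_m$ are Brownian bridges independent of the data. They hold whether that space is built from the construction of Csörgő, Csörgő, Horváth and Mason (1986) or from that of Mason and van Zwet (1987). Let $\tilde B_m^*$ equal $\tilde B_m$ on $[1/m,1-1/m]$ and zero elsewhere.

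THEOREM 3.1. *Assume* (3.1) *and* (3.1′). *Let $m=m(n)\to\infty$ be any sequence of positive integers and let $0\le\nu<\frac14$. Then*

$$
\sup_{U_{1,n}\le s<U_{n,n}}\frac{|\alpha_{m,n}(s)-\tilde B_m^*(s)|}{(s(1-s))^{1/2-\nu}}=O_P\big((m\wedge n)^{-\nu}\big) \tag{3.2}
$$

*and*

$$
\|\alpha_{m,n}-\tilde B_m\|=O(l(m)\vee l(n))\quad a.s. \tag{3.2$'$}
$$

*If in addition $m=O(n)$, then for every $\lambda>0$,*

$$
\sup_{\lambda/m\le s\le1-\lambda/m}\frac{|\beta_{m,n}(s)-\tilde B_m(s)|}{(s(1-s))^{1/2-\nu}}=O_P(m^{-\nu}) \tag{3.3}
$$

*and*

$$
\|\beta_{m,n}-\tilde B_m\|=O(l(m))\quad a.s. \tag{3.3$'$}
$$

These are statements (2.10), (2.10′), (2.12) and (2.12′) of Csörgő and Mason (1989), who assume $C_1m\le n\le C_2m$ for the last two.

PROOF. Put $N=m\wedge n$. Directly from (1.2) and (1.3),

$$
\alpha_{m,n}(s)-k_m(s)=m^{1/2}\big\{\Delta_{E_m,G_n}(s)-\Delta_{E_m,\xi_m}(s)+[E_m(\xi_m(s))-s]\big\}, \tag{3.4}
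$$

$$
\beta_{m,n}(s)-k_m(s)=-m^{1/2}\Delta_{U_n,\xi_m}(s), \tag{3.5}
$$

and the term in square brackets lies between $0$ and $1/m$. Proposition 2, applied to the three $\Delta$'s, gives

$$
|\alpha_{m,n}(s)-k_m(s)|+(n/m)^{1/2}|\beta_{m,n}(s)-k_m(s)|\le O_P(N^{-\nu})\,(\rho(s)+1/N)^{1/2-\nu} \tag{3.6}
$$

uniformly in $0\le s\le1$. Note also that $s(1-s)\le\rho(s)\le2s(1-s)$.

We begin with (3.3). If $m=O(n)$, then $m=O(N)$, and so $1/N=O(\rho(s))$ uniformly on $[\lambda/m,1-\lambda/m]$. Thus (3.3) follows from (3.6) and (3.1).

For (3.2), let $K\ge1$ be the larger of the suprema in (2.2) for $G=G_n$ and $G=E_m$, so that $K=O_P(1)$. Let $U_{1,n}\le s<U_{n,n}$. Both $G_n(s)$ and $1-G_n(s)$ are then at least $1/n$, whence $1/n\le K\rho(s)$. If $\rho(s)\ge1/m$, it follows that $1/N\le K\rho(s)$, and (3.6) and (3.1) give the required bound.

If instead $\rho(s)<1/m$, then $\tilde B_m^*(s)=0$. Both $G_n(s)$ and $E_m(G_n(s))$ lie in $[0,K^2s]$, and their distances from $1$ lie in $[0,K^2(1-s)]$. Therefore

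$$
|\alpha_{m,n}(s)|\le K^2m^{1/2}\rho(s)\le K^2m^{-\nu}\rho(s)^{1/2-\nu}.
$$

This proves (3.2).

We turn to the almost sure statements. For large $j$, the sequences $\delta_j$ and $l(j)$ decrease, $\delta_j\ge j^{-1}\log j$, and $l(j)^2=\delta_j\log j$. Let $D_j(H)$ be the maximum of $\omega(H,J)$ over the $\delta_j$-neighborhoods $J$ in $[0,1]$ of the cells $[(i-1)/j,\,i/j]$, $1\le i\le j$. By (2.1) and (2.3), almost surely for all large $n$,

$$
\|\Delta_{E_m,G_n}\|\le D_N(E_m),\qquad\|\Delta_{E_m,\xi_m}\|\le D_m(E_m),\qquad\|\Delta_{U_n,\xi_m}\|\le D_N(U_n). \tag{3.7}
$$

Each neighborhood has length at most $3\delta_j$. Hence Proposition 1 gives, for $H$ of size $a$ and $x\ge1$,

$$
P\big\{a^{1/2}D_j(H)>A(x(3\delta_j+x/a))^{1/2}\big\}\le4je^{-x}. \tag{3.8}
$$

Take $H=E_a$ with $a\ge j$, and $x=3\log j$. The threshold in (3.8) is then at most $5Al(j)$, and the probability is at most $4j^{-2}$. For each $j$ we use only the two sizes $a=j$ and $a=m(j)\vee j$, so the Borel–Cantelli lemma applies. The pairs $(a,j)=(m,m)$ and $(a,j)=(m,N)$ are always of one of these two forms, however slowly or quickly $m(n)$ grows. Consequently

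$$
m^{1/2}D_m(E_m)=O(l(m))\quad\text{and}\quad m^{1/2}D_N(E_m)=O(l(N))\quad\text{a.s.}
$$

Together with (3.4), (3.7) and (3.1′), this proves (3.2′).

Finally, suppose that $m=O(n)$, and take $H=U_n$, $j=N$ and $x=3\log n$ in (3.8). The probability is at most $4n^{-2}$. Since $n^{-1}\log n\le N^{-1}\log N\le\delta_N$ for large $n$, almost surely for all large $n$,

$$
m^{1/2}D_N(U_n)\le5A\Big(\frac{m\log n}{n}\,\delta_N\Big)^{1/2}\le5A\Big(\frac mN\Big)^{1/2}l(N)=O(l(m)).
$$

Now (3.3′) follows from (3.5), (3.7) and (3.1′). □

REMARK 1. The proof uses neither the independence of the two sequences nor the distribution of $\tilde B_m$. In particular, the theorem holds with $\tilde B_m=k_m$, for which (3.1) and (3.1′) are trivial. It follows that, for $m=n$, the conclusions (3.3) and (3.3′) are equivalent to the hypotheses (3.1) and (3.1′). The hypotheses therefore do no more than specify which processes $\tilde B_m$ are meant.

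REMARK 2. When the $\tilde B_m$ are Brownian bridges, the condition $m=O(n)$ is also necessary for (3.3). Suppose that $m/n\to\infty$ along a subsequence, and fix $L>\lambda$. Along this subsequence, with probability tending to one, both $L/m$ and $\xi_m(L/m)$ are at most $1/n$. Since $U_n$ is constant on $[0,1/n]$, the process $\beta_{m,n}$ then vanishes on $[0,L/m]$. On this event, $m^\nu$ times the supremum in (3.3) is at least

$$
\sup_{\lambda\le t\le L}\frac{m^{1/2}|\tilde B_m(t/m)|}{t^{1/2-\nu}}\ \to_{\mathscr D}\ \sup_{\lambda\le t\le L}\frac{|W(t)|}{t^{1/2-\nu}},
$$

where $W$ is a standard Wiener process. By the law of the iterated logarithm, the limit tends to infinity almost surely as $L\to\infty$. Hence (3.3) fails for every $\lambda>0$ and $0\le\nu<\frac14$.
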